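\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nind}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\q}{\mathbf{q}}

\title{Two Domains Suffice for Causal Discovery\\ in Bijective Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal discovery from domains that share their causal mechanisms and differ in the distribution of the noise. For bijective generation mechanisms, Jalaldoust, Salehkaleybar and Kiyavash gave an independence test that never rejects the true parent set, and left its completeness open. Montagna and Locatello later identified the causal diagram from three domains, under smoothness, faithfulness and variability conditions. We prove that two domains suffice, which is the least possible number. Under positivity and causal minimality, a generic second domain makes the test recognize exactly the sinks, so that it determines the whole diagram. Genericity holds in two senses. A dense $G_\delta$ set of second domains works for all diagrams and mechanisms at once. For each fixed model, almost every parameter of a broad class of exponential and location-scale families works. The variables may be continuous, discrete or vector-valued. When only some of the noises change, we determine, for continuous variables, exactly which diagrams remain compatible with the data.
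\end{abstract}

\section{Introduction}
A causal diagram records which variables act directly on which others. One observational distribution determines it only up to Markov equivalence, even under faithfulness \citep{SGS}. Restrictions on the mechanisms, such as linearity with non-Gaussian noise \citep{Shimizu} or additivity of the noise \citep{Hoyer}, can single out one diagram. Without such restrictions, every ordering of continuous variables admits a model with independent noise \citep{HP}, so more data are needed. We assume throughout that there are no hidden confounders.

One source of such data is the same system observed in several domains. \citet{ICP} use domains in which the conditional distribution of the target stays fixed. \citet{backshift} and \citet{Ghassami} let the noise change and keep linear mechanisms fixed. Nonlinear mechanisms can be handled through nonlinear ICA \citep{HST,Monti}, with a number of domains that grows with the number of variables. \citet{JSK} consider the bijective generation mechanisms (BGM) of \citet{Nasr}. They form a statistic $\Gamma_{X\to Y}$ from the conditional densities of $Y$ given $X$, and their main theorem says that $\Gamma_{X\to Y}\ind X$ whenever $X\to Y$ is the true diagram. It does not say that a false diagram is ever rejected, and they leave completeness, and the faithfulness assumptions it may need, as an open question. \citet{Montagna} showed that three domains identify the diagram when the noise is Gaussian and is rescaled between domains. The strongest result we know of is by \citet{ML}, who remove Gaussianity. They also use three domains, a base and two auxiliary ones, because their statistic is a ratio of two score differences. They assume diffeomorphic mechanisms, a faithfulness condition that extends to this statistic, and a variability condition on every noise term, which they show to be generic in analytic parametric models. They ask what can be identified when only some noise terms change.

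\subsection*{Contribution}
We prove a converse to the theorem of \citet{JSK}: for a generic second domain their test is complete, and two domains determine the diagram (Theorem~\ref{thm:main}). This lowers the number of domains in \citet{ML} from three to the optimal two, removes differentiability, and replaces faithfulness by causal minimality (Table~\ref{tbl}). The diagram is identified among all minimal bijective models, whatever their noise. We show that genericity cannot be dropped (Proposition~\ref{prop:flow}), and we answer the question on partial changes for two domains (Theorem~\ref{thm:partial}). We also obtain a consistent estimator of the causal order that evaluates $O(n^2)$ statistics on $n$ variables.

Several tools are borrowed. Generic statements proved through zero sets of analytic functions, or through openness and density in total variation, are familiar from work on faithfulness \citep{Meek,BFM}. The Hellinger transform is a classical invariant of statistical experiments \citep{LeCam}. Our category argument is modeled on the construction of independent sets by \citet{Mycielski}. Recursive removal of sinks is used by \citet{RESIT} and \citet{ML}, among others.

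Section~\ref{sec:prelim} fixes notation and recalls the test. Section~\ref{sec:id} states the identification results, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:ex} contains examples and limitations. The proofs are in the Appendix.

\begin{table}[t]
\caption{Guarantees for Bijective Models}\label{tbl}
\centering\footnotesize
\begin{tabular}{lcp{5.7cm}p{3cm}}
\toprule
\textbf{Result} & \textbf{Domains} & \textbf{Main Further Conditions} & \textbf{Conclusion}\\
\midrule
\citet{JSK} & $\ge2$ & none & test is sound\\
\citet{Montagna} & $3$ & smoothness, Gaussian noise, faithful Jacobian, variability & diagram identified\\
\citet{ML} & $3$ & smoothness, faithfulness, variability & diagram identified\\
Theorem~\ref{thm:main} & $2$ & minimality, generic second domain & test is complete, diagram identified\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
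Let $[n]=\{1,\dots,n\}$. The observed variable $V_j$ and its noise $E_j$ take values in standard Borel spaces $\mathcal V_j$ and $\mathcal E_j$, with $\sigma$-finite reference measures $\nu_j$ and $\lambda_j$. Lebesgue measure and counting measure are the main examples.

\begin{defn}
A two-domain structural causal model consists of a directed acyclic graph $G$ on $[n]$, Borel mechanisms $V_j\gets f_j(V_{\pa(j)},E_j)$, and two probability measures $P$ and $Q$. Under each of them $E_1,\dots,E_n$ are independent. The density of $E_j$ is $p_j$ under $P$ (the first domain) and $q_j$ under $Q$ (the second domain).
\end{defn}

We write $\q=(q_1,\dots,q_n)$, $r_j=q_j/p_j$ and $\ell_j=\log r_j$. Without a subscript, $p$ and $q$ denote joint, marginal or conditional densities of the observed variables. Expectations, conditional laws and independence refer to $P$ unless we say otherwise. A set $A\subseteq[n]$ is \emph{ancestral} if it contains the parents of all its members. We abbreviate $A\setminus\{j\}$ to $A\setminus j$.

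\begin{defn}[the test of \citealp{JSK}]
For $S\subseteq[n]\setminus j$, let
\[
R_{S\to j}=\frac{q(V_j\mid V_S)}{p(V_j\mid V_S)},\qquad
\Gamma_{S\to j}=\frac{(1,\;R_{S\to j})}{1+R_{S\to j}} .
\]
The hypothesis $S\to j$ \emph{passes} if $\Gamma_{S\to j}\ind V_S$ under both $P$ and $Q$. Otherwise it is \emph{rejected}.
\end{defn}

With more domains, $\Gamma_{S\to j}$ is the normalized vector of all the conditional densities. It determines $R_{S\to j}$, so a hypothesis rejected with two domains stays rejected when domains are added.

\section{Identification Result}\label{sec:id}
We make two assumptions.

\begin{assm}[BGM and positivity]\label{a:bgm}
For every $j$ and every value $x$ of the parents, $f_j(x,\cdot):\mathcal E_j\to\mathcal V_j$ is a bijection under which the $\lambda_j$-null sets correspond to the $\nu_j$-null sets. The densities $p_j$ and $q_j$ are positive.
\end{assm}

This covers diffeomorphisms and bijections of countable sets. We denote the inverse by $g_j(x,\cdot)$, so that $E_j=g_j(V_{\pa(j)},V_j)$. The joint densities $p$ and $q$ are then positive almost everywhere with respect to $\nu_1\otimes\dots\otimes\nu_n$.

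\begin{assm}[causal minimality]\label{a:min}
For every edge $j\to k$, we have $V_k\nind V_j\mid V_{\pa(k)\setminus j}$ under $P$.
\end{assm}

Minimality says that no edge is superfluous in the first domain. It is weaker than faithfulness and allows paths to cancel. From now on, a \emph{model} is a two-domain structural causal model that satisfies both assumptions. Two models are \emph{equivalent} if they have the same joint densities $p$ and $q$.

\subsection{Completeness of the Test}
The test cannot reject every false parent set, since $\emptyset\to j$ always passes. The following property is the one that determines the diagram.

\begin{defn}
The second domain $\q$ is \emph{complete} for a model if, for every ancestral set $A$ and every $j\in A$,
\begin{equation}\label{eq:complete}
A\setminus j\to j\ \text{ passes}\quad\Longleftrightarrow\quad j\text{ has no child in }A .
\end{equation}
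\end{defn}

For the diagram $X\to Y$, this says that $X\to Y$ passes and $Y\to X$ is rejected.

\begin{prop}\label{prop:id}
The implication ``$\Leftarrow$'' in \eqref{eq:complete} always holds. If $\q$ is complete for a model, then every equivalent model has the same diagram.
\end{prop}

The first sentence is the soundness theorem of \citet{JSK}. We obtain the implication ``$\Rightarrow$'' in two different ways.

\subsection{A Sufficient Condition on the Noise}
If a hypothesis passes, the log-likelihood ratio of the two domains splits into two independent summands. The next condition allows only the splittings that keep each noise term on one side.

\begin{defn}\label{d:sep}
The second domain is \emph{separating on} $I\subseteq[n]$ if there are Borel sets $B_k\subseteq\mathcal E_k$ of full measure such that, for all $a,b,c,d\in\prod_{k\in I}B_k$, the sum
\begin{equation}\label{eq:sum}
\sum_{k\in I}\big[\ell_k(a_k)-\ell_k(b_k)-\ell_k(c_k)+\ell_k(d_k)\big]
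\end{equation}
vanishes only if $\{a_k,d_k\}=\{b_k,c_k\}$ for every $k\in I$. When $I=[n]$ we call it \emph{separating}.
\end{defn}

This condition involves neither the diagram nor the mechanisms. Let $\mathcal D_j$ be the set of positive probability densities on $\mathcal E_j$ with the $L^1$ distance, and let $\mathcal D=\prod_j\mathcal D_j$.

\begin{prop}\label{prop:sep}
Fix $p_1,\dots,p_n$. A separating $\q$ is complete for every model with these noise densities. The separating $\q$ contain a dense $G_\delta$ subset of $\mathcal D$.
\end{prop}

Section~\ref{sec:explicit} gives an explicit separating domain.

\subsection{Parametric Changes of the Noise}
Familiar changes of continuous noise need not be separating, so we treat them by a second argument.

\begin{defn}
A family $\{q_{j,\theta}:\theta\in\Theta\}\subseteq\mathcal D_j$ is \emph{rich} if it has one of the following forms.
\begin{itemize}
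\item[(E)] $q_{j,\theta}(e)\propto h(e)\exp(\theta\cdot T(e))$, where $\Theta\subseteq\R^d$ is nonempty, open and convex, $T$ is Borel and injective, $\Ex\|T(E_j)\|<\infty$, and the support $\Sigma$ of $T(E_j)$ satisfies $\Sigma+b\ne\Sigma$ for all $b\ne0$.
\item[(LS)] $\mathcal E_j=\R$ with Lebesgue measure, and $q_{j,\theta}(e)=\sigma^{-1}\phi((e-\mu)/\sigma)$ with $\theta=(\mu,\sigma)\in\R\times(0,\infty)$. For some $C,\tau>0$, the function $\sqrt\phi$ has a holomorphic extension $u$ to $\{\zeta:|\mathrm{Im}\,\zeta|<\tau(1+|\mathrm{Re}\,\zeta|)\}$ with $|u(\zeta)|\le C(1+|\zeta|)^{-1-\tau}$.
\end{itemize}
\end{defn}

Subject to the moment condition, type (E) includes the Gaussian family with free mean and covariance, and the gamma, beta, exponential, Poisson and categorical families. Type (LS) includes the Gaussian and logistic families, and Student's $t$ with more than one degree of freedom. The first-domain density $p_j$ need not belong to the family, and in type (LS) it is unrestricted.

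\begin{prop}\label{prop:local}
Fix all parts of a model except $q_j$, and let $q_j$ range over a rich family. Let $\pa(j)\subseteq S\subseteq[n]\setminus j$. If $E_j\nind V_S$, then $S\to j$ is rejected for Lebesgue-almost every $\theta$.
\end{prop}

In words, a generic change in the noise of the target exposes any dependence between that noise and the proposed causes, however the other noises change. Together, the last two propositions give our main result.

\begin{thm}\label{thm:main}
Fix any positive noise densities $p_1,\dots,p_n$ for the first domain.
\begin{enumerate}
\item[(i)] There is a dense $G_\delta$ set of $\q\in\mathcal D$, each of which is complete for all diagrams and mechanisms that satisfy Assumptions~\ref{a:bgm} and~\ref{a:min}.
\item[(ii)] For each such diagram and mechanisms, the complete $\q$ form an open dense subset of $\mathcal D$.
\item[(iii)] For each such diagram and mechanisms, if every $q_j$ ranges over a rich family, then the complete parameters $(\theta_1,\dots,\theta_n)$ form an open set of full Lebesgue measure.
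\end{enumerate}
For all these second domains, the two observed distributions determine the causal diagram.
\end{thm}

\subsection{Gaussian Case}
A change of variance alone has the statistic $T(e)=e^2$, which is not injective. This is the setting of \citet{Montagna}. Under the Jacobian condition of that paper, one rescaled domain is still enough.

\begin{prop}\label{prop:scale}
Let $\mathcal V_j=\mathcal E_j=\R$ and let $f_j,g_j$ be $C^1$. Let $E_j\sim\mathcal N(0,1)$ under $P$ and $E_j\sim\mathcal N(0,\sigma_j^2)$ under $Q$. Suppose that, for every edge $j\to k$, $\partial g_k/\partial v_j\neq0$ at the point where all noises are zero. Then $\q$ is complete for almost every $(\sigma_1,\dots,\sigma_n)$.
\end{prop}

The exceptional null sets here and in Theorem~\ref{thm:main}(iii) depend on the mechanisms. This is unavoidable.

\begin{prop}\label{prop:flow}
Let $n=2$, $p_j=\mathcal N(0,1)$ and $q_j=\mathcal N(\mu_j,\sigma_j^2)$, with arbitrary $\mu_1,\mu_2$ and arbitrary $\sigma_1,\sigma_2>1$. There is a smooth model $X\to Y$ with these noises that is equivalent to a smooth model $Y\to X$. If $\mu_1=\mu_2=0$, it also satisfies the hypotheses of Proposition~\ref{prop:scale}.
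\end{prop}

The proof uses a measure-preserving flow, a device known from nonlinear ICA \citep{HP,Buchholz}.

\subsection{Partially Changing Case}
Now suppose that only the noises in an unknown set $I$ change. Let $\mathcal G_I$ be the set of acyclic diagrams $G'$ such that $p$ factorizes according to $G'$, Assumption~\ref{a:min} holds for $G'$, and
\[
\pa_{G'}(k)=\pa_G(k)\quad\text{for all }k\in I .
\]

\begin{thm}\label{thm:partial}
Consider a model with $q_k=p_k$ for $k\notin I$ and with $V_k\nind E_k$ for $k\in I$. Assume one of the following.
\begin{enumerate}
\item[(a)] The second domain is separating on $I$.
\item[(b)] Each $q_k$, $k\in I$, ranges over a family of type (E) in which $\Sigma\cap(\Sigma+b)$ has at most one point for all $b\neq0$, and $(\theta_k)_{k\in I}$ lies outside a null set determined by these families and the rest of the model.
\end{enumerate}
Then every equivalent model has its diagram in $\mathcal G_I$. Conversely, if $\mathcal V_j=\R$ with Lebesgue measure for all $j\notin I$, then every member of $\mathcal G_I$ is the diagram of an equivalent model.
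\end{thm}

The condition on $\Sigma$ holds for the univariate Gaussian, gamma and beta families, where $\Sigma$ is the graph of a strictly convex or concave function. It also holds for the categorical family. The condition $V_k\nind E_k$ holds whenever $E_k$ is real and non-constant and $f_k$ is strictly increasing in it, because then $\Ex[\arctan V_k\mid E_k=e]$ is strictly increasing in $e$.

Among diagrams Markov equivalent to $G$, the class $\mathcal G_I$ is the one left by $|I|$ separate single-variable interventions with known targets \citep{TP,HB}. In bijective models, one generic domain with unknown targets therefore orients as many edges as all of these experiments together.

\section{Algorithm}\label{sec:alg}
We now turn completeness into an estimator of the causal order.

\subsection{A Stable Form of the Test}
Write $z$ for the value of $V_S$ and $y$ for that of $V_j$. Define
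\[
\Delta_{S\to j}(p,q)=\sup_{\frac13\le s\le\frac23}\ \min_{0\le c\le1}\int\Big|\int p(z,y)^{1-s}q(z,y)^s\,dy-c\,p(z)^{1-s}q(z)^s\Big|\,dz ,
\]
where the integrals are taken against the reference measures. The formula contains no quotient and no derivative, so it makes sense for any pair of densities.

\begin{prop}\label{prop:delta}
The hypothesis $S\to j$ passes if and only if $\Delta_{S\to j}(p,q)=0$. If $\hat p,\hat q$ are probability densities with $\|\hat p-p\|_1\le\varepsilon$ and $\|\hat q-q\|_1\le\varepsilon$, where $\varepsilon\le1$, then
\[
|\Delta_{S\to j}(\hat p,\hat q)-\Delta_{S\to j}(p,q)|\le4\varepsilon^{1/3}.
\]
\end{prop}

\subsection{Inference}
Estimate the two joint densities by $\hat p$ and $\hat q$, and start with $A=[n]$. While $A$ is nonempty, choose $j\in A$ that minimizes $\Delta_{A\setminus j\to j}(\hat p,\hat q)$, put it in the last free position of the order, and delete it from $A$. This uses at most $n(n+1)/2$ values of $\Delta$ and no threshold.

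\begin{prop}\label{prop:alg}
Let $\q$ be complete. Let $\delta>0$ be the least value of $\Delta_{A\setminus j\to j}(p,q)$ over ancestral $A$ and $j\in A$ with a child in $A$. If both $L^1$ errors are less than $\min\{1,(\delta/8)^3\}$, then the output is a topological order of $G$.
\end{prop}

Kernel estimates from $N$ samples in $\R^d$, with bandwidth $h\to0$ and $Nh^d\to\infty$, converge in $L^1$ almost surely for every density \citep{Devroye}. Empirical frequencies do the same on countable sets. In both cases the output is almost surely correct for all large samples. Given the order, a predecessor $j$ of $k$ is a parent of $k$ exactly when $V_j$ and $V_k$ are dependent given the other predecessors of $k$ (Remark~\ref{rem:min}).

\section{Examples}\label{sec:ex}
We give a domain that works for all mechanisms, and then examples that mark the limits of the results.

\subsection{An Explicit Separating Domain}\label{sec:explicit}
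Let the noises be real. Enumerate all pairs of an index in $[n]$ and a rational number as $(k_t,\rho_t)_{t\ge1}$, and put
\[
q_k(e)\propto p_k(e)\exp\Big(\sum_{t:\,k_t=k}4^{-t}\,\mathbf 1\{e>\rho_t\}\Big).
\]
The sum \eqref{eq:sum} equals $\sum_t4^{-t}\xi_t$ with integers $|\xi_t|\le2$. Since $2\sum_{t'>t}4^{-t'}<4^{-t}$, it vanishes only if every $\xi_t$ does. In that case $(a_k,d_k)$ and $(b_k,c_k)$ have equally many entries above each rational, so $\{a_k,d_k\}=\{b_k,c_k\}$. This domain has bounded, increasing likelihood ratios, and it identifies every model with first-domain noises $p_1,\dots,p_n$.

\subsection{Counterexamples}
\noindent\textbf{Translation symmetry.} The condition on $\Sigma$ in (E) cannot be dropped. Take a linear Gaussian model $X\to Y$ and change only the means, so that $\Sigma=\R$. Both domains have the same covariance matrix, and regressing $X$ on $Y$ gives an equivalent model $Y\to X$ for every value of the means.

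\smallskip\noindent\textbf{A variable independent of its noise.} The condition $V_k\nind E_k$ in Theorem~\ref{thm:partial} cannot be dropped. Let $X$ be a fair bit in both domains, and let $Y=X\oplus E$ for a biased bit $E$ whose bias changes. Then $Y\ind E$ in both domains, and $X=Y\oplus E$ is an equivalent model.

\smallskip\noindent\textbf{The similarity conjecture.} \citet{JSK} conjecture that if the normalized density vectors of two variables have the same law in every domain, then one diffeomorphism carries the first variable to the second in law in every domain. This is false. Let $U$ be $\mathcal N(0,1)$ under $P$ and $\mathcal N(0,4)$ under $Q$, and let $W=\log|U|$. The likelihood ratios are $r(x)=\frac12e^{3x^2/8}$ for $U$ and $r(e^w)$ for $W$, so the two vectors agree almost surely. A diffeomorphism $g$ as conjectured would preserve likelihood ratios. Hence $g(x)=\log|x|$ almost everywhere, and $g$ is not injective. A hypothesis can thus pass without admitting a bijective mechanism, which is why our proofs work with the test directly.

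\subsection{Limitations}
Our results are theoretical, and we report no experiments. Genericity gives no lower bound on the gap $\delta$, and nonparametric density estimation is costly in high dimension. We need positive densities on a product space and no hidden confounders. The separating domain of Section~\ref{sec:explicit} has discontinuous likelihood ratios. We do not know whether a second domain with smooth likelihood ratios can be complete for all mechanisms at once.

\section{Conclusion}
For bijective causal models, one generic change of the noise distribution is enough to learn the causal diagram, and the test of \citet{JSK} finds it. Neither faithfulness nor smooth mechanisms are needed. If only some noises change, the parents of the corresponding variables are identified. Quantitative bounds on the gap and models with confounders remain open.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

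We use four standard facts.
\begin{itemize}
\item[(F1)] An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse, and every standard Borel space admits such a map into $[0,1]$ \citep[Section 15]{Kechris}. In particular, $g_j$ is jointly Borel.
\item[(F2)] A real-analytic function on a connected open subset of $\R^d$ either vanishes identically or has a Lebesgue-null zero set.
\item[(F3)] If the Laplace transform of a measure on $\R^d$ is finite on a nonempty open set, then it is analytic there, may be differentiated under the integral sign, and its values there determine the measure.
\item[(F4)] If $|K(x)|\le C(1+|x|)^{-1-\tau}$ with $\tau>0$ and $F\in L^1(\R)$, then $\int\sigma^{-1}K((e-\mu)/\sigma)F(e)\,de\to F(\mu)\int K$ as $\sigma\to0$, at every Lebesgue point $\mu$ of $F$ \citep[Theorem 8.15]{Folland}.
\end{itemize}

For an ancestral set $A$, the map $E_A\mapsto V_A$ is a Borel bijection. Hence
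\begin{equation}\label{eq:ratio}
\frac{q(V_A)}{p(V_A)}=\prod_{k\in A}r_k(E_k).
\end{equation}
For every set $A$ and $j\in A$, with $Z=V_{A\setminus j}$, the definition of $R$ gives
\begin{equation}\label{eq:split}
\log\frac{q(V_A)}{p(V_A)}=\log\frac{q(Z)}{p(Z)}+\log R_{A\setminus j\to j}.
\end{equation}

\begin{rem}\label{rem:min}
The law of $V$ has the same null sets as a product measure. By Fubini's theorem, a variable that is almost surely a function of $V_C$, and also of $V_D$, is therefore almost surely a function of $V_{C\cap D}$. Now let $\pa(k)\subseteq B\subseteq[n]\setminus k$ and $E_k\ind V_B$, so that $p(v_k\mid v_B)=p(v_k\mid v_{\pa(k)})$. There is a smallest $C\subseteq B$ such that $p(v_k\mid v_B)$ is almost everywhere a function of $(v_k,v_C)$, and Assumption~\ref{a:min} gives $C=\pa(k)$.
\end{rem}

\begin{lem}\label{lem:child}
If $A$ is ancestral and $j\in A$ has a child in $A$, then $E_j$ is neither independent of $V_{A\setminus j}$ nor almost surely a function of it.
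\end{lem}
\begin{proof}
Let $k\in A$ be a child of $j$, and let $B$ consist of the members of $A$ that precede $k$ in a topological order. Suppose $E_j\ind V_{A\setminus j}$. Since $V_j=f_j(V_{\pa(j)},E_j)$ and $\pa(j)\subseteq B\setminus j$, we get $V_j\ind V_k\mid V_{B\setminus j}$. So $p(v_k\mid v_B)$ does not depend on $v_j$, contrary to Remark~\ref{rem:min}. If $E_j$ is a function of $V_{A\setminus j}$, then so is $V_j$. By Remark~\ref{rem:min}, $V_j$ is then constant, contrary to Assumption~\ref{a:min}.
\end{proof}

\begin{lem}\label{lem:rect}
Let $\q$ be separating on $I$, and let $J\subseteq I$. Suppose that $\sum_{k\in J}\ell_k(E_k)=M(Z)+N$ almost surely, where $Z\ind N$. Then each $E_k$, $k\in J$, is almost surely a function of $Z$ or almost surely a function of $N$.
\end{lem}
\begin{proof}
Taking $a,b,c,d$ equal outside $J$ shows that $\q$ is separating on $J$. Let $L(e)=\sum_{k\in J}\ell_k(e_k)$. Taking $c=d=a$ shows that $L$ is injective on $\prod_{k\in J}B_k$. By (F1) there is a Borel map $\psi$ with $E_J=\psi(M(Z)+N)$ almost surely.

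Let $Z^1,Z^2$ be copies of $Z$ and $N^1,N^2$ copies of $N$, all four independent. Put $E^{uv}=\psi(M(Z^u)+N^v)$. Because $Z\ind N$, each $(Z^u,N^v)$ has the law of $(Z,N)$. So almost surely $E^{uv}\in\prod_{k\in J}B_k$ and $L(E^{uv})=M(Z^u)+N^v$. It follows that
\[
L(E^{11})-L(E^{12})-L(E^{21})+L(E^{22})=0,
\]
and hence $\{E^{11}_k,E^{22}_k\}=\{E^{12}_k,E^{21}_k\}$ for every $k\in J$.

Fix $k$ and a Borel injection $\iota:\mathcal E_k\to[0,1]$. Let $F^{uv}=\iota(E_k^{uv})$, which is a fixed bounded function of $(Z^u,N^v)$. Almost surely,
\[
F^{11}=F^{12}+F^{21}-F^{22},\qquad (F^{11}-F^{21})(F^{11}-F^{12})=0 .
\]
Taking the conditional expectation of the first identity given $(Z^1,N^1)$ yields $\iota(E_k)=\alpha(Z)+\beta(N)$ for some functions $\alpha,\beta$. The second identity becomes
\[
\big(\alpha(Z^1)-\alpha(Z^2)\big)\big(\beta(N^1)-\beta(N^2)\big)=0 .
\]
The two factors are independent, so one of them vanishes almost surely. Thus $\alpha(Z)$ or $\beta(N)$ is constant.
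\end{proof}

The next two lemmas concern a pair $(Z,Y)$ with a positive density $p$ in the first domain and positive densities $q_\theta$ in the second, where $\theta$ ranges over a connected open set $\Theta\subseteq\R^d$. Let $R^\theta=q_\theta(Y\mid Z)/p(Y\mid Z)$, and define the conditional Hellinger transform
\[
H^\theta_z(s)=\Ex[(R^\theta)^s\mid Z=z],\qquad0<s<1 .
\]
Let $\Theta_0$ be the set of $\theta$ for which $R^\theta\ind Z$. It contains every $\theta$ for which $Z\to Y$ passes.

\begin{lem}\label{lem:cont}
Let $\mathcal S\subseteq(0,1)$. Suppose that for almost every $z$, the map $\theta\mapsto H^\theta_z(s)$ is real-analytic for all $s\in\mathcal S$. If $\Theta_0$ is not null, then there is a set of full measure on which $z\mapsto H^\theta_z(s)$ is constant for all $\theta\in\Theta$ and $s\in\mathcal S$.
\end{lem}
\begin{proof}
Choose a countable dense subset $\Theta_1$ of $\Theta_0$. Outside one null set of $z$, analyticity holds and, for every $\theta\in\Theta_1$, the conditional law of $R^\theta$ does not depend on $z$. For $z,z'$ outside this set, $H^\theta_z(s)-H^\theta_{z'}(s)$ vanishes on $\Theta_1$. It vanishes on $\Theta_0$ by continuity, and on $\Theta$ by (F2).
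\end{proof}

\begin{lem}\label{lem:tilt}
Let $\Theta$ be convex, and let $q_\theta(z,y)\propto w(z,y)\exp(\theta\cdot T(z,y))$ with $\Ex\|T\|<\infty$. If $\Theta_0$ is not null, then $T-\Ex[T\mid Z]$ is independent of $Z$.
\end{lem}
\begin{proof}
Put $\omega=\log\big(w(Z,Y)/p(Y\mid Z)\big)$, $m(z)=\Ex[T\mid Z=z]$, and
\[
K_z(s,\eta)=\log\Ex[e^{s\omega+\eta\cdot T}\mid Z=z].
\]
For almost every $z$, $\Ex[\|T\|\mid Z=z]$ is finite, and so is $K_z(1,\theta)$ for all rational $\theta\in\Theta$. By convexity, $K_z(1,\theta)$ is then finite for all $\theta\in\Theta$. By Jensen's inequality, $K_z$ is finite on the open set $\mathcal C=\{(s,s\theta):0<s<1,\ \theta\in\Theta\}$. We have
\[
\log H^\theta_z(s)=K_z(s,s\theta)-sK_z(1,\theta),
\]
which is analytic in $\theta$ by (F3). Take $z,z'$ that have these properties and lie in the set given by Lemma~\ref{lem:cont} with $\mathcal S=(0,1)$. With $D=K_z-K_{z'}$ and $\kappa(\theta)=D(1,\theta)$, we obtain
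\begin{equation}\label{eq:hom}
D(s,s\theta)=s\,\kappa(\theta)\qquad(0<s<1,\ \theta\in\Theta).
\end{equation}

\textit{Claim: $\kappa$ is affine, with gradient $m(z)-m(z')$.}
Differentiating \eqref{eq:hom} in $\theta$ gives $\nabla\kappa(\theta)=\nabla_\eta D(s,s\theta)$ for every $s$. With $U=e^{\omega+\theta\cdot T}$,
\[
\nabla_\eta K_z(s,s\theta)=\frac{\Ex[TU^s\mid Z=z]}{\Ex[U^s\mid Z=z]} .
\]
We have $U^s\le1+U$. Also $\Ex[\|T\|U\mid Z=z]$ is finite, since $K_z(1,\cdot)$ is finite near $\theta$. By dominated convergence the quotient tends to $m(z)$ as $s\to0$. The same holds for $z'$, which proves the claim.

Write $\kappa(\theta)=a+b\cdot\theta$ with $b=m(z)-m(z')$. By \eqref{eq:hom}, $D(s,\eta)=as+b\cdot\eta$ on $\mathcal C$. By (F3), the law of $(\omega,T)$ given $Z=z$ is the law of $(\omega+a,T+b)$ given $Z=z'$. So the conditional law of $T-m(Z)$ is the same at $z$ and $z'$.
\end{proof}

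\subsection*{Proof of Proposition \ref{prop:id}}
If $j$ has no child in the ancestral set $A$, then $A\setminus j$ is ancestral. By \eqref{eq:ratio} and \eqref{eq:split}, $R_{A\setminus j\to j}=r_j(E_j)$. Since $V_{A\setminus j}$ is a function of $E_{A\setminus j}$, it is independent of $E_j$ in both domains, and the hypothesis passes.

Now let $\q$ be complete, and let an equivalent model have diagram $G'$. Label the variables so that $1,\dots,n$ is a topological order of $G'$. The test depends only on $(p,q)$, so the first part, applied to the second model, shows that $[k-1]\to k$ passes for every $k$. If $[k]$ is ancestral in $G$, completeness implies that $k$ has no $G$-child in $[k]$, so $[k-1]$ is ancestral in $G$. By downward induction from $k=n$, the order is topological for $G$. By Remark~\ref{rem:min}, the parent set of $k$ in either diagram is the smallest $C\subseteq[k-1]$ such that $p(v_k\mid v_{[k-1]})$ is a function of $(v_k,v_C)$. Hence $G'=G$. \qed

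\subsection*{Proof of Proposition \ref{prop:sep}}
\textit{Claim: a separating $\q$ is complete.}
Let $A$ be ancestral, and suppose that $A\setminus j\to j$ passes. By \eqref{eq:ratio} and \eqref{eq:split}, Lemma~\ref{lem:rect} applies with $J=A$, $Z=V_{A\setminus j}$ and $N=\log R_{A\setminus j\to j}$. So $E_j$ is a function of $Z$ or is independent of $Z$. By Lemma~\ref{lem:child}, $j$ has no child in $A$.

\smallskip\noindent\textit{Claim: $\mathcal D$ is a Baire space.}
The probability densities on $\mathcal E_k$ form a complete metric space. On it, the map $q_k\mapsto P(q_k(E_k)=0)$ is upper semicontinuous, by Fatou's lemma along almost everywhere convergent subsequences. Its zero set $\mathcal D_k$ is therefore a $G_\delta$. So each $\mathcal D_k$, and hence $\mathcal D$, is completely metrizable.

\smallskip
Embed each $\mathcal E_k$ in $[0,1]$ by (F1), and partition it by the dyadic intervals of length $2^{-m}$. Write $[e]_m$ for the cell containing $e$. Let $\mathcal U_m$ be the set of $\q$ for which there are $\eta>0$ and Borel sets $B_k^m$ with $P(E_k\notin B^m_k)<2^{-m}$ and the following property: the sum \eqref{eq:sum}, with $I=[n]$, has absolute value at least $\eta$ whenever $a,b,c,d\in\prod_kB_k^m$ and
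\begin{equation}\label{eq:cells}
\{[a_k]_m,[d_k]_m\}\ne\{[b_k]_m,[c_k]_m\}\quad\text{for some }k .
\end{equation}

\noindent\textit{Claim: $\mathcal U_m$ is open.}
Let $\q\in\mathcal U_m$. As $\q'\to\q$, we have $r'_k(E_k)\to r_k(E_k)$ in $L^1(P)$, so $\ell'_k(E_k)\to\ell_k(E_k)$ in probability. Remove from $B_k^m$ the set where $|\ell'_k-\ell_k|>\eta/(8n)$. For $\q'$ close to $\q$, the complement of the new set still has probability less than $2^{-m}$, and the property holds for $\q'$ with $\eta/2$.

\smallskip\noindent\textit{Claim: $\mathcal U_m$ is dense.}
Let $\q\in\mathcal D$. By martingale convergence, for large $m'\ge m$ each $r_k$ is close in $L^1(P)$ to its average over the cells of level $m'$. These averages are positive on the cells of positive probability, and we let $B_k^m$ be the union of those cells. Perturb the finitely many averages slightly so that their logarithms, for all $k$ together, are linearly independent over the rationals. Then renormalize. This adds a constant to each $\ell_k$ and does not change \eqref{eq:sum}. The resulting domain is as close to $\q$ as we wish. By linear independence, its sum \eqref{eq:sum} vanishes only if $\{[a_k]_{m'},[d_k]_{m'}\}=\{[b_k]_{m'},[c_k]_{m'}\}$ for all $k$, which excludes \eqref{eq:cells}. The sum takes finitely many values, so a suitable $\eta$ exists.

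\smallskip\noindent\textit{Claim: every $\q\in\bigcap_m\mathcal U_m$ is separating.}
By the Borel--Cantelli lemma, $B_k=\liminf_mB_k^m$ has full measure. Let $a,b,c,d\in\prod_kB_k$ with $\{a_k,d_k\}\ne\{b_k,c_k\}$ for some $k$. For large $m$, these four points lie in $\prod_kB_k^m$ and satisfy \eqref{eq:cells}. So \eqref{eq:sum} is nonzero.

\smallskip
By Baire's theorem, $\bigcap_m\mathcal U_m$ is a dense $G_\delta$. \qed

\subsection*{Proof of Proposition \ref{prop:local}}
Let $Z=V_S$, and suppose that $S\to j$ passes on a non-null set of $\theta$. We show that $E_j\ind Z$. Since $\pa(j)\subseteq S$, the variables $V_j$ and $E_j$ determine each other given $Z$, by a bijection common to both domains. We may therefore take $Y=E_j$ without changing $R^\theta$.

By Assumption~\ref{a:bgm}, $(Z,E_j)$ has a positive density in both domains. Let $p_z$ be the conditional density of $E_j$ given $Z=z$ in the first domain. In the second domain the joint density is $q_{j,\theta}(e)\,w_z(e)$, where $w_z(e)$ is the conditional density of $Z$ at $z$ given $E_j=e$. The function $w$ does not depend on $\theta$, because the other noises are independent of $E_j$ and have fixed laws.

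\smallskip\noindent\textit{Type (E).}
By Lemma~\ref{lem:tilt}, the conditional law of $T(E_j)-m(z)$ is the same for almost all $z$, where $m(z)=\Ex[T(E_j)\mid Z=z]$. Since $p_z>0$, this law has support $\Sigma-m(z)$. The condition on $\Sigma$ forces $m$ to be constant. So $T(E_j)\ind Z$, and $E_j\ind Z$ by (F1).

\smallskip\noindent\textit{Type (LS).}
We have
\begin{equation}\label{eq:ls}
\frac{H^\theta_z(1/2)^2}{\sigma}
=\frac{\Big(\int\sigma^{-1}u\big(\frac{e-\mu}\sigma\big)\sqrt{p_z(e)w_z(e)}\,de\Big)^2}
{\int\sigma^{-1}u\big(\frac{e-\mu}\sigma\big)^2\,w_z(e)\,de}.
\end{equation}
Since $\int w_z(e)\,dz=1$, Tonelli's theorem shows that $w_z$ is integrable against $(1+|e|)^{-1-\tau}$ for almost every $z$. The same is then true of $\sqrt{p_zw_z}\le p_z+w_z$.

Let $(\mu,\sigma)$ range over a small complex neighborhood of a point of $\Theta$, and put $\zeta=(e-\mu)/\sigma$. For all real $e$ we have $1+|\mathrm{Re}\,\zeta|\ge c(1+|e|)$ and $|\mathrm{Im}\,\zeta|\le\epsilon(1+|e|)$. Here $c>0$ is fixed, and $\epsilon\to0$ as the neighborhood shrinks. So $\zeta$ lies in the domain of $u$, and $|u(\zeta)|\le C'(1+|e|)^{-1-\tau}$ uniformly. Both integrals in \eqref{eq:ls} are therefore holomorphic in $(\mu,\sigma)$. They are positive at real points, so $H^\theta_z(1/2)$ is real-analytic on $\Theta$. By Lemma~\ref{lem:cont}, for $z,z'$ in a set of full measure, \eqref{eq:ls} takes the same value at $z$ and $z'$ for all $(\mu,\sigma)$.

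Fix such $z,z'$ and let $\sigma\to0$. In each integral, the region $|e-\mu|>1$ contributes $O(\sigma^\tau)$, and (F4) applies to the rest. For almost every $\mu$, the expression \eqref{eq:ls} thus tends to
\[
\Big(\int u\Big)^2\,\frac{p_z(\mu)\,w_z(\mu)}{w_z(\mu)}=\Big(\int u\Big)^2p_z(\mu),
\]
and likewise for $z'$. Hence $p_z=p_{z'}$ almost everywhere, that is, $E_j\ind Z$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Part (i) is Proposition~\ref{prop:sep}.

For (ii), fix the diagram and the mechanisms. The joint densities satisfy $\|q-q'\|_1\le\sum_j\|q_j-q_j'\|_1$. By Proposition~\ref{prop:delta}, whose proof uses none of our other results, the set of $\q$ for which a given hypothesis passes is closed. By Proposition~\ref{prop:id}, completeness amounts to the rejection of finitely many hypotheses. So the complete $\q$ form an open set, which is dense by (i).

For (iii), the map $\theta_j\mapsto q_{j,\theta_j}$ is continuous in $L^1$ by Scheff\'e's lemma. So the set of parameters for which a given hypothesis passes is closed, and in particular measurable. Let $A$ be ancestral, and let $j\in A$ have a child in $A$. By Lemma~\ref{lem:child}, $E_j\nind V_{A\setminus j}$. By Proposition~\ref{prop:local}, for every value of the other parameters, $A\setminus j\to j$ passes only on a null set of $\theta_j$. Fubini's theorem and a finite union over $(A,j)$ give (iii).

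The last statement follows from Proposition~\ref{prop:id}. \qed

\subsection*{Proof of Proposition \ref{prop:scale}}
Let $A$ be ancestral, let $j\in A$ have a child $k\in A$, and put $Z=V_{A\setminus j}$. By \eqref{eq:ratio}, $q(V_A)\propto p(V_A)\exp(\sum_{i\in A}\theta_iE_i^2)$ with $\theta_i=(1-\sigma_i^{-2})/2\in(-\infty,\frac12)$. Suppose that $A\setminus j\to j$ passes on a non-null set. By Lemma~\ref{lem:tilt}, the conditional laws of $(E_j^2,E_k^2)$ given $Z=z$ are translates of one another for almost all $z$.

Let $\gamma(z,e)$ be the value of $E_k$ when $Z=z$ and $E_j=e$. It is a $C^1$ function. Given $Z=z$, the noise $E_j$ has full support, so the support of $(E_j^2,E_k^2)$ is the closed set
\[
C_z=\{(e^2,\gamma(z,e)^2):e\in\R\}.
\]
Let $z^*$ be the value of $Z$ when all noises are zero. Then $\gamma(z^*,0)=0$, and $\partial_e\gamma(z^*,0)=(\partial g_k/\partial v_j)(\partial f_j/\partial e)\ne0$. So $\gamma(z,\cdot)$ takes both signs for all $z$ in a neighborhood $O$ of $z^*$. For $z\in O$, both coordinates therefore have minimum $0$ on $C_z$. Two such sets that are translates of each other are equal.

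The only point of $C_z$ with first coordinate $0$ is $(0,\gamma(z,0)^2)$. Hence $\gamma(z,0)^2$ is almost everywhere constant on $O$. By continuity it equals $\gamma(z^*,0)^2=0$ on all of $O$. But $\gamma(z,0)$ is injective in the coordinate $v_k$ of $z$, because $g_k$ is injective in $v_k$ and $v_j=f_j(v_{\pa(j)},0)$ does not involve $v_k$. This is a contradiction. \qed

\subsection*{Proof of Proposition \ref{prop:flow}}
Let $\rho(x,e)=p_1(x)p_2(e)$ and $L(x,e)=\ell_1(x)+\ell_2(e)$. Since $\ell_j''=1-\sigma_j^{-2}>0$, the quadratic $L$ has compact sublevel sets and a unique minimizer $o$. Choose a smooth compactly supported $\chi:\R\to\R$ equal to $1$ near $L(o)$, and consider the vector field
\[
W=\rho^{-1}\chi(L)\,(-\partial_eL,\ \partial_xL).
\]
It is smooth and compactly supported, with $\operatorname{div}(\rho W)=0$ and $W\cdot\nabla L=0$. Its flow $\Phi_t=(\alpha_t,\beta_t)$ therefore preserves both noise distributions, whose densities are $\rho$ and $e^L\rho$.

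For small $t>0$, the maps $\Phi_{\pm t}$ are $C^1$-close to the identity and equal to it outside a compact set. So $\beta_t(x,\cdot)$ and $\alpha_{-t}(\cdot,y)$ are increasing diffeomorphisms of $\R$ for all $x,y$. Define
\[
X=E_1,\qquad Y=\beta_t(X,E_2),\qquad E'=\alpha_t(E_1,E_2).
\]
The pair $(E',Y)=\Phi_t(E_1,E_2)$ has independent components in both domains, and $X=\alpha_{-t}(E',Y)$. Thus both $X\to Y$ and $Y\to X$ satisfy Assumption~\ref{a:bgm}.

Since $\nabla L(o)=0$, we have $\partial_x\beta_t(o)=t\,\ell_1''/\rho(o)+O(t^2)$, which is nonzero for small $t>0$. If $X\ind Y$, the increasing maps $\beta_t(x,\cdot)$ would all carry $p_2$ to the same law, and so would coincide. Hence $X\nind Y$, and both models satisfy Assumption~\ref{a:min}. If $\mu_1=\mu_2=0$, then $o=(0,0)$, and at that point $\partial g_2/\partial x=-\partial_x\beta_t/\partial_e\beta_t\ne0$. \qed

\subsection*{Proof of Theorem \ref{thm:partial}}
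Call $A\subseteq[n]$ \emph{admissible} if $\pa(k)\subseteq A$ for all $k\in A\cap I$ and, for every choice of $(q_k)_{k\in I}$,
\begin{equation}\label{eq:adm}
\frac{q(V_A)}{p(V_A)}=\prod_{k\in A\cap I}r_k(E_k).
\end{equation}
By \eqref{eq:ratio}, $[n]$ is admissible. Let $A$ be admissible, $j\in A$ and $Z=V_{A\setminus j}$. Call $j$ \emph{removable} if it has no child in $A\cap I$ and, in case $j\in I$, also $E_j\ind Z$. Neither notion depends on the second domain.

\smallskip\noindent\textit{Claim: if $j$ is removable, then $A\setminus j$ is admissible.}
The condition on parents is immediate. The ratio $q(Z)/p(Z)$ is the conditional expectation of \eqref{eq:adm} given $Z$. The factors with $k\ne j$ are functions of $Z$. If $j\in I$, the remaining factor has conditional expectation $1$.

\smallskip\noindent\textit{Claim: if $j$ is not removable, then some $E_k$ with $k\in A\cap I$ is neither independent of $Z$ nor a function of $Z$.}
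Suppose first that $j\in I$ and $E_j\nind Z$. If $E_j$ were a function of $Z$, then so would be $V_j$, which would be constant by Remark~\ref{rem:min}. This contradicts $V_j\nind E_j$, so we can take $k=j$.

Otherwise $j$ has a child $k\in A\cap I$. Since $V_k$ is a component of $Z$, we have $E_k\nind Z$. Suppose that $E_k$ is a function of $Z$. Write $y$ for the value of $V_j$ and $x$ for the values of the other parents of $k$. By Remark~\ref{rem:min}, for almost all $(x,y,y')$ the bijections $g_k(x,y,\cdot)$ and $g_k(x,y',\cdot)$ agree $\nu_k$-almost everywhere. By Assumption~\ref{a:bgm}, their inverses agree $\lambda_k$-almost everywhere. So the law of $V_k$ given its parents does not depend on $y$, contrary to Assumption~\ref{a:min}.

\smallskip\noindent\textit{Claim: if $j$ is not removable, then $A\setminus j\to j$ is rejected.}
Take $k$ from the previous claim. In case (a), passing would contradict Lemma~\ref{lem:rect} with $J=A\cap I$, by \eqref{eq:split} and \eqref{eq:adm}.

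In case (b), fix the other parameters and suppose that the hypothesis passes on a non-null set of $\theta_k$. Let $T$ and $\Sigma$ belong to the family of $q_k$. By \eqref{eq:adm} and Lemma~\ref{lem:tilt}, $T(E_k)=m(Z)+\xi$ with $\xi\ind Z$. Since $E_k$ is not a function of $Z$, the support of $\xi$ contains two points $t\ne t'$. For almost all $z,z'$, both $t+m(z)$ and $t'+m(z)$ lie in $\Sigma\cap(\Sigma+m(z)-m(z'))$. Hence $m$ is constant and $E_k\ind Z$, a contradiction. As in the proof of Theorem~\ref{thm:main}(iii), Fubini's theorem shows that the hypothesis passes only on a null set of $(\theta_k)_{k\in I}$. The null set in (b) is the union of these sets over the finitely many pairs $(A,j)$.

\smallskip
Now take an equivalent model with diagram $G'$, labeled so that $1,\dots,n$ is a topological order of $G'$. By Proposition~\ref{prop:id}, every hypothesis $[k-1]\to k$ passes. By the claims and downward induction, each $[k]$ is admissible and $k$ is removable from it. For $k\in I$ this gives $\pa_G(k)\subseteq[k-1]$ and $E_k\ind V_{[k-1]}$. Remark~\ref{rem:min}, applied to both models with $B=[k-1]$, gives $\pa_{G'}(k)=\pa_G(k)$. Hence $G'\in\mathcal G_I$.

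For the converse, let $G'\in\mathcal G_I$. For $k\in I$, keep $f_k$, $p_k$ and $q_k$. For $j\notin I$, let the noise be uniform on $(0,1)$ in both domains, and let the mechanism be the quantile function of an everywhere positive version of $p(v_j\mid v_{\pa_{G'}(j)})$. Assumption~\ref{a:bgm} holds. In the first domain the joint density is $\prod_jp(v_j\mid v_{\pa_{G'}(j)})=p(v)$, so Assumption~\ref{a:min} holds as well. In the second domain it is
\[
p(v)\prod_{k\in I}\frac{q(v_k\mid v_{\pa_G(k)})}{p(v_k\mid v_{\pa_G(k)})}=q(v).
\]
So the two models are equivalent. \qed

\subsection*{Proof of Proposition \ref{prop:delta}}
Let $R=R_{S\to j}$, and put
\[
a_s(z)=\int p(z,y)^{1-s}q(z,y)^s\,dy,\qquad b_s(z)=p(z)^{1-s}q(z)^s .
\]
Then $a_s(z)/b_s(z)=\Ex[R^s\mid V_S=z]$, which lies in $[0,1]$ by Jensen's inequality. If the hypothesis passes, this quotient does not depend on $z$, so $\Delta_{S\to j}=0$.

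Conversely, let $\Delta_{S\to j}=0$. Outside one null set of $z$, the quotient does not depend on $z$ for rational $s\in[\frac13,\frac23]$, and by continuity for all $s$ in this interval. By (F3), the conditional law of $\log R$ under $P$ does not depend on $z$. Neither does the conditional law under $Q$, because $Q(R\in B\mid V_S=z)=\Ex[R\,\mathbf 1_B(R)\mid V_S=z]$. So the hypothesis passes.

For the bound, use $|x^s-x'^s|\le|x-x'|^s$ for $x,x'\ge0$ to get
\[
|p^{1-s}q^s-\hat p^{1-s}\hat q^s|\le|p-\hat p|^{1-s}q^s+\hat p^{1-s}|q-\hat q|^s .
\]
By H\"older's inequality, the right side integrates to at most $\varepsilon^{1-s}+\varepsilon^s\le2\varepsilon^{1/3}$. Taking marginals does not increase $L^1$ distances, so this applies to the densities of $(V_S,V_j)$ and to those of $V_S$. Hence each of $a_s$ and $b_s$ changes by at most $2\varepsilon^{1/3}$ in $L^1$. So $\|a_s-cb_s\|_1$ changes by at most $4\varepsilon^{1/3}$, uniformly in $s$ and $c$. \qed

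\subsection*{Proof of Proposition \ref{prop:alg}}
Completeness and Proposition~\ref{prop:delta} give $\delta>0$. By the same proposition, every estimated value of $\Delta$ differs from the true one by less than $\delta/2$. Suppose that the current set $A$ is ancestral. It has a member with no child in $A$, and the estimate for such a member is below $\delta/2$. The estimate for a member with a child in $A$ is above $\delta/2$. So the algorithm deletes a member with no child in $A$, and the new set is again ancestral. The statement follows by induction from $A=[n]$. \qed

\end{document}
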